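# A Short Proof of the Optimal Congestion Control Law for Time-Varying Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender on a wireless link learns the capacity one round trip late, and must therefore trade queuing delay against underutilization. Goyal, Alizadeh and Anderson studied links whose capacity changes by I.I.D. multiplicative factors with a density. They showed that a discounted, positively weighted sum of the two costs is minimized by topping up the queue to a fixed multiple of the last observed capacity. Their proof uses dynamic programming and convexity. In this paper, we prove their theorem by comparing the control law with an arbitrary protocol on the same capacity trace. The proof rests on one pathwise inequality and the intermediate value theorem. When the optimal cost is finite from every state, as they assume, it also identifies an optimal multiple as a quantile of an explicit random variable. A separate short argument shows that a law of the same form is optimal without that assumption.

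## 1 Introduction

A congestion controller acts on old information. By the time a report of the link capacity reaches the sender, a cellular link may already be running at a different rate. Sending too much builds a queue, and sending too little wastes the link.

Goyal, Alizadeh and Anderson [8] formalized this problem in their Multiplicative I.I.D. Factors (MIF) model, where the capacity evolves as $\mu(t)=\mu(t-1)X_t$. Their main theorem [8, Theorem 2] says that the discounted cost is minimized by the control law

$$
s(t)=\Big(C\,\mu(t-1)-\frac{Q(t-1)}{T}\Big)^+ \tag{1}
$$

for some constant $C$. Here $s$ is the sending rate, $Q$ is the queue length and $T$ is the base round trip time. The difficulty is that data cannot be recalled. After a sharp drop in capacity, the backlog constrains the sender for several rounds, so the rounds cannot be optimized separately.

The proof in [8] handles this with a value function and its Bellman equation. It truncates the horizon and runs two backward inductions, the second of which proves convexity through three sub-lemmas. It then passes to the limit and takes $C$ to be a minimizer of an auxiliary function.

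In this paper, we ask whether the optimality of (1) can be read directly from the queue. We show that it can, with no value function, Bellman equation, truncation or convexity argument.

### 1.1 Key Findings

Let $w>0$ be the weight on delay, let $\gamma\in(0,1)$ be the discount factor, and let $\theta=E[1/X_t]$. As in [8], the factors $X_t$ are positive and have a density.

**A direct proof (§4.3):** The finiteness assumption of [8] amounts to $\gamma\theta<1$. Under it, we compare any causal protocol with (1) and obtain, for discounted expectations,

$$
\text{extra delay}\ \ge\ A(C)\cdot\text{extra load}.
$$

The extra load may have either sign, and $A(C)$ does not depend on the protocol or the initial state. The cost is an affine function of delay and load. So it suffices to choose $C$ to make the two terms cancel.

**An explicit constant (§5):** When $\gamma\theta<1$, this choice of $C$ is a $1/(1+wT)$-quantile of a random variable that is easy to sample.

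**No finiteness assumption (Appendix A):** When $\gamma\theta\ge1$, a law of the form (1) is still optimal. This case lies outside the theorem of [8].

## 2 Related Work

**Congestion control:** The model, the load variable $\rho$, the law (1), and the performance bound and optimality statements of §4 come from [8]. We know of no other proof of the optimal control law for this model.

**Inventory theory:** The law (1) is a base-stock policy, with the queue as stock and the capacity as demand. The dynamic programming treatment of such policies, and quantile formulas for the stock level, go back to [1, 4]. Veinott [12] showed that optimizing each period separately is enough when the target level always remains reachable, and Appendix A uses his idea. In general the target here can be overshot, as in inventories with returns [5]. The classical argument can be written more compactly than in [8], but it still rests on a Bellman equation and a convex value function.

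**Singular control:** Riedel and Su [11] avoid dynamic programming in irreversible investment problems by using first-order conditions and the representation theorem of Bank and El Karoui [3]. Our proof is also a first-order verification, but its multipliers are written down directly. Ferrari [6] and Noba and Yamazaki [10] characterize optimal barriers for diffusions and Lévy processes through a running extremum at an independent exponential time. The formula in §5 is a discrete relative of theirs.

**Queueing theory:** We use the unrolled form of Lindley's recursion [9]. Bounding it below by one randomly selected term is a known way to compare policies; see Goldberg et al. [7]. What we add is a selection that is independent of the sender's decision at the selected step. The reversed recursion in §5 is an instance of the duality of Asmussen and Sigman [2].

None of these results is assumed in our proofs.

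## 3 Preliminaries

**Model.** We measure time in round trips, so that $T=1$. This replaces the weight $w$ by $wT$ and leaves $C$ unchanged. Fix an initial state $\mu(0)>0$, $Q(0)\ge0$. For $t\ge1$,

$$
\mu(t)=\mu(t-1)X_t,\qquad L(t)=Q(t-1)+s(t),\qquad Q(t)=\big(L(t)-\mu(t)\big)^+. \tag{2}
$$

Thus $L(t)$ is the data available to the link in step $t$. The $X_t$ are I.I.D. copies of a positive random variable $X$ with density $f$. We write $\theta=E[1/X]\in(0,\infty]$.

**Metrics.** The *load* is $\rho(t)=L(t)/\mu(t-1)$. The queuing delay and the underutilization are

$$
q(t)=\frac{Q(t)}{\mu(t)}=\Big(\frac{\rho(t)}{X_t}-1\Big)^+,\qquad
U(t)=\frac{(\mu(t)-L(t))^+}{\mu(t)}=\Big(1-\frac{\rho(t)}{X_t}\Big)^+. \tag{3}
$$

Fix $w>0$ and $\gamma\in(0,1)$. For a nonnegative process $Z$, put $\langle Z\rangle=\sum_{t\ge1}\gamma^{t-1}E[Z(t)]$. The cost of a protocol $\pi$ is

$$
J(\pi)=w\langle q\rangle+\langle U\rangle .
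$$

**Algorithms.** We allow protocols to use both memory and randomness.

**Definition 1.** A protocol is *causal* if each $s(t)\ge0$ is a measurable function of $X_1,\dots,X_{t-1}$ and of a random seed that is independent of the sequence $(X_i)$.

For a causal protocol, the loads up to step $i$ are independent of $(X_i,X_{i+1},\dots)$. We write $\pi_C$ for the law (1) and mark its variables with a star, so that

$$
L^*(t)=\max\{C\mu(t-1),\,Q^*(t-1)\}.
$$

## 4 The MIF Link Model

We first record the performance bound of [8] (§4.1), which is not needed later. We then determine when the cost is finite (§4.2), prove the main theorem (§4.3), and extend it to predicted capacities (§4.4).

### 4.1 Performance Bound

For $b\ge0$, let $x(b)=E[(b/X-1)^+]$ and $u(b)=E[(1-b/X)^+]$. Let $\bar q(t)$ and $\bar U(t)$ be the averages of $q$ and $U$ over steps $1,\dots,t$.

**Theorem 1** ([8, Theorem 1]). *Suppose $\theta<\infty$, so that $x$ is finite. The region on or above the curve $b\mapsto(x(b),u(b))$ is convex. It contains $(E[\bar q(t)],E[\bar U(t)])$ for every causal protocol with $E[\bar q(t)]<\infty$.*

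*Proof.* The function $x$ is continuous and nondecreasing from $0$ to $\infty$, and $u$ is nonincreasing. So the region consists of the points that are coordinatewise at least $(x(b),u(b))$ for some $b$. It is convex because $x$ and $u$ are.

By (3) and independence, $E[q(i)]=E[x(\rho(i))]$ and $E[U(i)]=E[u(\rho(i))]$. Put $b=\frac1t\sum_{i\le t}E[\rho(i)]$, which is finite because $x(r)\ge\theta r-1$. Jensen's inequality gives $E[\bar q(t)]\ge x(b)$ and $E[\bar U(t)]\ge u(b)$. ∎

### 4.2 When Is the Cost Finite?

Suppose $\theta<\infty$. By (3), $U(t)+\rho(t)/X_t=1+q(t)$. Independence then gives

$$
\langle U\rangle+\theta\langle\rho\rangle=\frac1{1-\gamma}+\langle q\rangle .
$$

Since $0\le U\le1$, the quantities $J(\pi)$, $\langle q\rangle$ and $\langle\rho\rangle$ are all finite or all infinite. When they are finite,

$$
J(\pi)=(1+w)\langle q\rangle-\theta\langle\rho\rangle+\frac1{1-\gamma}. \tag{4}
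$$

**Proposition 1.** *(a) If $\gamma\theta<1$, then $J(\pi_C)<\infty$ for every $C\ge0$ and every initial state.*

*(b) If $\gamma\theta\ge1$, put $b=1/(\theta-1)$, with $b=0$ when $\theta=\infty$. Every causal protocol of finite cost has $\rho(t)\le b$ almost surely for all $t$.*

*Proof.* (a) We have $\rho^*(t+1)\le C+\rho^*(t)/X_t$, so $E[\rho^*(t+1)]\le C+\theta E[\rho^*(t)]$. As $\gamma<1$ and $\gamma\theta<1$, this gives $\langle\rho^*\rangle<\infty$.

(b) Suppose the event $G=\{\rho(t)>b\}$ has positive probability. If $\theta=\infty$, then $E[q(t)]=\infty$ by (3). Otherwise, let $e_n=E[(\rho(n)-b)\mathbf 1_G]$ for $n\ge t$. From $\rho(n+1)\ge\rho(n)/X_n-1$ and $1+b=\theta b$, we get $e_{n+1}\ge\theta e_n$. Since $e_t>0$ and $\gamma\theta\ge1$, it follows that $\langle\rho\rangle=\infty$. ∎

In case (b), every protocol has infinite cost when $q(0)>b$, because $\rho(1)\ge q(0)$. So the assumption of [8, footnote 3], that the optimal value is finite in every state, is equivalent to $\gamma\theta<1$.

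### 4.3 Optimal Control Law

**Theorem 2.** *In the MIF model, for every $w>0$ and $\gamma\in(0,1)$, there is a constant $C\ge0$ such that $J(\pi_C)\le J(\pi)$ for every causal protocol $\pi$ and every initial state.*

Here we prove the case $\gamma\theta<1$, which is all of [8, Theorem 2]. Appendix A adds the case $\gamma\theta\ge1$.

*Proof.* For now let $C\ge0$ be arbitrary. Run $\pi$ and $\pi_C$ from the same state on the same capacity trace. We may assume $J(\pi)<\infty$, and $J(\pi_C)<\infty$ by Proposition 1(a).

**Comparing the queues.** For $1\le i\le t$, let $M(i,t)=\mu(i)+\dots+\mu(t)$. Unrolling (2) shows that every protocol satisfies

$$
Q(t)\ge\big(L(i)-M(i,t)\big)^+,\quad\text{with equality if nothing is sent in steps } i+1,\dots,t. \tag{5}
$$

Say that step $i$ *covers* step $t$ if $C\mu(i-1)\ge M(i,t)$. In words, the target of $\pi_C$ at step $i$ is enough data to keep the link busy through step $t$.

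**Lemma 1.** *If $i$ is the last step that covers $t$, then $Q(t)-Q^*(t)\ge L(i)-L^*(i)$. If no step covers $t$, then $Q(t)\ge Q^*(t)$.*

*Proof.* In the first case, $L^*(i)\ge C\mu(i-1)\ge M(i,t)$. A step $j$ with $i<j\le t$ does not cover $t$, so (5) gives

$$
Q^*(j-1)\ \ge\ L^*(i)-M(i,j-1)\ \ge\ M(j,t)\ >\ C\mu(j-1).
$$

Hence $\pi_C$ sends nothing in steps $i+1,\dots,t$. By (5), $Q^*(t)=L^*(i)-M(i,t)$, while $Q(t)\ge L(i)-M(i,t)$. Subtracting proves the first claim.

Now suppose no step covers $t$. If $\pi_C$ sends nothing up to step $t$, then $Q^*(t)=(Q(0)-M(1,t))^+\le Q(t)$. Otherwise, let $j\le t$ be the last step in which it sends. Then $Q^*(t)=(C\mu(j-1)-M(j,t))^+=0$. ∎

**Taking expectations.** Define

$$
Y(i,t)=\frac{\mu(i-1)}{\mu(t)}\;\mathbf 1\{i\text{ is the last step that covers }t\}.
$$

After division by $\mu(t)$, both cases of Lemma 1 read

$$
q(t)-q^*(t)\ \ge\ \sum_{i=1}^{t}Y(i,t)\,\big(\rho(i)-\rho^*(i)\big). \tag{6}
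$$

Step $j$ covers $t$ exactly when

$$
X_j+X_jX_{j+1}+\dots+X_j\cdots X_t\le C .
$$

So $Y(i,t)$ is a function of $X_i,\dots,X_t$ alone, and it has the same distribution as $Y(1,t-i+1)$. By causality, it is independent of $\rho(i)-\rho^*(i)$. Put

$$
A(C)=\sum_{n\ge1}\gamma^{n-1}E[Y(1,n)]. \tag{7}
$$

This is finite, since $0\le Y(1,n)\le1/(X_1\cdots X_n)$ and the upper bound has mean $\theta^n$.

Take expectations in (6), multiply by $\gamma^{t-1}$ and sum over $t$. The right side becomes the product of two absolutely convergent series:

$$
\langle q\rangle-\langle q^*\rangle\ \ge\ A(C)\big(\langle\rho\rangle-\langle\rho^*\rangle\big).
$$

By (4),

$$
J(\pi)-J(\pi_C)\ \ge\ \big((1+w)A(C)-\theta\big)\big(\langle\rho\rangle-\langle\rho^*\rangle\big).
$$

Therefore $\pi_C$ is optimal from every initial state as soon as

$$
A(C)=\frac{\theta}{1+w}. \tag{8}
$$

**Choosing the constant.** For fixed $C$, a tie $C\mu(j-1)=M(j,n)$ has probability zero, because given $X_1,\dots,X_{n-1}$ it determines $X_n$. So $A$ is continuous, by dominated convergence with the bound following (7). Also $A(0)=0$, and the first term of (7) gives

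$$
A(C)\ \ge\ E\big[X^{-1}\mathbf 1\{X\le C\}\big]\ \longrightarrow\ \theta\qquad(C\to\infty).
$$

By the intermediate value theorem, (8) has a solution $C>0$. ∎

### 4.4 Extension: Predicted Capacity

In the prediction model of [8], the sender knows a forecast $P(t-1)>0$ at the start of step $t$, with

$$
\mu(t)=P(t-1)X^p_t,\qquad P(t)=P(t-1)X^{pred}_t .
$$

The pairs $(X^p_t,X^{pred}_t)$ are positive and I.I.D., and $X^p_t$ has a density. A causal protocol may use all earlier pairs.

**Corollary 1.** *Suppose $\theta=E[1/X^p_t]<\infty$ and $\gamma\kappa<1$, where $\kappa=E[1/X^{pred}_t]$. Then for some $C>0$, the law $s(t)=(C\,P(t-1)-Q(t-1))^+$ is optimal from every initial state.*

*Proof.* Replace $\mu(i-1)$ by $P(i-1)$ in the definitions of the load, the law, covering and $Y(i,t)$. Equation (4) and Lemma 1 hold with the same proofs. Now $E[\rho^*(t+1)]\le C+\kappa E[\rho^*(t)]$, and $Y(1,n)$ is at most $P(0)/\mu(n)$, which has mean $\theta\kappa^{n-1}$. So all the series converge. The variable $Y(i,t)$ depends only on the pairs with indices $i,\dots,t$. Given the earlier pairs, a tie determines $X^p_n$. The rest of §4.3 is unchanged. ∎

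## 5 Implications

**The constant is a quantile:** Return to the MIF model with $\gamma\theta<1$. Let $\tilde X_1,\tilde X_2,\dots$ be I.I.D. with density $f(a)/(\theta a)$, and set

$$
K_0=0,\qquad K_n=\tilde X_n(1+K_{n-1}).
$$

Let $N\ge1$ be an independent geometric variable with $\Pr(N\ge n)=(\gamma\theta)^{n-1}$.

**Corollary 2.** *If $\gamma\theta<1$, then $\pi_C$ is optimal for every $C$ satisfying*

$$
\Pr\Big(\min_{1\le n\le N}K_n\le C\Big)=\frac1{1+w},
$$

*and such a $C$ exists. For general $T$, the right side is $1/(1+wT)$.*

*Proof.* Fix $n$. The ratios $R_j=M(j,n)/\mu(j-1)$ satisfy $R_j=X_j(1+R_{j+1})$, with $R_{n+1}=0$. Step $1$ is the last step that covers $n$ exactly when $R_n,\dots,R_2>C\ge R_1$.

Weighting by $1/(X_1\cdots X_n)$ turns the law of $(X_n,\dots,X_1)$ into $\theta^n$ times the law of $(\tilde X_1,\dots,\tilde X_n)$. Hence $E[Y(1,n)]=\theta^n\Pr(\tau=n)$, where $\tau=\inf\{k\ge1:K_k\le C\}$. Summing in (7) gives $A(C)=\theta\Pr(\tau\le N)$, so the stated condition is (8). ∎

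**Weighting the future lowers the constant:** Raising $\gamma$ makes $N$ stochastically larger and the minimum stochastically smaller. So, while $\gamma\theta<1$, the smallest constant in Corollary 2 is nonincreasing in $\gamma$. It is also nonincreasing in $w$.

## 6 Discussion

**The finiteness assumption.** The condition $\gamma\theta<1$ is a real restriction. For the synthetic trace of [8], $\log X$ is uniform on $(-1,1)$ and $\theta=\sinh 1$, so it requires $\gamma<1/\sinh 1\approx0.85$. For larger $\gamma$, Appendix A gives an optimal constant of at most $1/(e-1)$.

**Scope.** Like the proof in [8], ours shows that an optimal policy of the form (1) exists, and does not assert uniqueness. The condition $w>0$ cannot be dropped: if $w=0$ and $X$ is unbounded, the infimum of the cost is $0$ and is not attained. We do not treat the state-dependent link model of [8].

## 7 Conclusion

Under the assumptions of [8], the optimal control law follows from comparing two queues at the last covering step. Whether a step is the last covering one depends only on capacity changes that the sender has not yet seen when it acts in that step. This independence gives a linear inequality between delay and load. The slope of the inequality determines an optimal constant.

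## A Proof of Theorem 2 When $\gamma\theta\ge1$

*Proof.* It suffices to compare with protocols $\pi$ of finite cost. If $\theta=\infty$, Proposition 1(b) shows that such a protocol never sends, so $C=0$ works.

Assume $\theta<\infty$. Let $m$ be the essential infimum of $X$. Since $\theta>1$, we have $m<1$. Put $B=m/(1-m)$, the level that appears in [8, Proposition 1].

We first show that the loads of $\pi$ are at most $B$. Let $\beta$ be the least constant such that $\rho(t)\le\beta$ almost surely for all $t$. It is finite by Proposition 1(b). Since $\rho(t+1)\ge\rho(t)/X_t-1$, we have $\rho(t)\le X_t(1+\beta)$ almost surely. As $\rho(t)$ and $X_t$ are independent, $\rho(t)\le m(1+\beta)$ almost surely. Hence $\beta\le m(1+\beta)$, that is, $\beta\le B$.

The function $c(r)=E[w(r/X-1)^++(1-r/X)^+]$ is continuous and convex, and $J(\pi)=\langle c(\rho)\rangle$. Let $C$ minimize $c$ on $[0,B]$. This choice does not depend on $\pi$ or on the initial state.

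Let $\rho^0(t)$ be the load of the protocol that never sends. Because $C\le B$, we have $C/X_t-1\le C$ almost surely. Induction using $\rho^*(t+1)=\max\{C,\rho^*(t)/X_t-1\}$ therefore gives

$$
\rho^*(t)=\max\{C,\rho^0(t)\}.
$$

Almost surely $\rho^0(t)\le\rho(t)\le B$. By convexity, $\rho^*(t)$ minimizes $c$ on the interval $[\rho^0(t),B]$. So $c(\rho^*(t))\le c(\rho(t))$ for every $t$, and $J(\pi_C)\le J(\pi)$. ∎
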